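\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{pr}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NI}{\mathcal{NI}}
\newcommand{\SR}{\mathbf{SR}}

\begin{document}

\title{\bf Costly job switching and retirement under a borrowing constraint: a game between a singular controller and a switcher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an agent who consumes, invests, changes jobs and retires, when job changes are costly and she cannot borrow to pay for them. Jeon and Koo (2021) solved the case of two jobs and free switching. We extend their duality theorem to any finite number of jobs, with job-specific felicity functions and with switching costs in both money and utility. The dual problem is a zero-sum game between a singular controller and a switcher. We prove that its system of Hamilton--Jacobi--Bellman quasi-variational inequalities (HJBQV) has a unique regular solution, and we construct a Nash equilibrium and optimal strategies. The controller must now observe the agent's occupation: the interchange of supremum and infimum proved by Jeon and Koo can fail under arbitrarily small fees. For small costs and under a nondegeneracy condition, we determine exactly when it holds.
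\end{abstract}

\noindent{\em Keywords}: portfolio selection, switching costs, retirement, borrowing constraint, zero-sum game, duality gap

\section{Introduction}

This paper studies the consumption, investment, job and retirement decisions of an agent who has to pay for each job change out of her savings.

A new job often requires relocation, training or a license. For an agent who can borrow, such a fee only reduces the present value of her labor income. For an agent who cannot, it also restricts the jobs she can reach. A higher wage is most useful when wealth is low, and that is when the fee may be unaffordable.

Mathematically, the problem combines continuous control, optimal switching and a state constraint. Jeon and Koo (2021), building on Farhi and Panageas (2007), Dybvig and Liu (2010) and Lee et al.\ (2019), solve it for two jobs that can be exchanged freely. Their dual problem is a game between a singular controller and a stopper. They find a saddle point in closed form and deduce the duality theorem and the optimal strategies (their Theorems 4.1 and 4.2). Because switching is free, the job is chosen by pointwise maximization and is not a state variable.

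Later work has followed two lines. Jeon et al.\ (2026) and Ha et al.\ (2026b) keep the borrowing constraint and solve the retirement game on a finite horizon, without switching costs. Yang and Jeon (2023), Ha et al.\ (2026a) and Ha and Jeon (2026a) include switching costs but let the agent borrow against her wages, so that the dual problem has a single player. The last of these treats any finite number of jobs, with a common utility of consumption and a fixed retirement date. Ha and Jeon (2026b) do combine a borrowing constraint with a costly change of income, but the change is irreversible and its cost is proportional. To our knowledge, the problem with fixed switching costs and a borrowing constraint has not been solved.

We solve it in the market of Jeon and Koo, and obtain the following results.
\begin{itemize}
\item[(i)] Duality holds and an optimal strategy exists at every positive wealth, for any finite network of jobs with costs in money and in utility (Theorems \ref{thm:nash} and \ref{thm:main}). No ranking of the jobs, triangle inequality or bound on the costs is needed. The value function is strictly concave and has at most finitely many kinks. At a kink it is optimal to spend all wealth on fees.
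\item[(ii)] The dual value function is the lower value of the game. Under the Inada condition, the upper value gives a strict duality gap at every kink (Theorem \ref{thm:gap}). Thus the equality of the two values proved by Jeon and Koo does not extend.
\item[(iii)] Suppose in addition that the costs are small and satisfy the triangle inequality, and that one job is strictly best at zero wealth when switching is free. Then the two values agree everywhere if and only if no money is charged for entering that job (Theorem \ref{thm:small}).
\item[(iv)] Even with two jobs, retirement need not be governed by a single wealth threshold (Proposition \ref{pro:retire}).
\end{itemize}

In view of (iv), we do not guess the free boundaries. We penalize the switching constraint, which amounts to allowing moves only at Poisson times as in Dupuis and Wang (2002). The resulting singular control problems are solved by the Wiener--Hopf factorization, in the manner of Boyarchenko and Levendorski\u{\i} (2007). Three arguments that we use appear in Ha and Jeon (2026a) for the unconstrained problem: a convex supersolution has bounded second derivative, smooth fit then holds even at ties, and costly cycles prevent switching times from accumulating. The proof of (iii) adapts the nondegeneracy argument for obstacle problems (Caffarelli, 1998).

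Games between a singular controller and a stopper are studied by Hern\'andez-Hern\'andez et al.\ (2015), Bovo et al.\ (2022) and Bovo and De Angelis (2024). Ly Vath et al.\ (2008) combine singular control and switching for one decision maker. In our game these two kinds of control belong to opposing players.

Section \ref{sec:model} gives the model and Section \ref{sec:dual} the dual game. Section \ref{sec:opt} proves (i), and Section \ref{sec:effects} proves (ii)--(iv). Section \ref{sec:conc} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Model}\label{sec:model}

The agent's lifetime utility is
\begin{equation}\label{eq:U}
U=\E\Big[\int_0^\infty e^{-\delta t}u_{\zeta_t}(c_t)\,dt-\sum_{n\ge1}e^{-\delta\tau_n}C_n\Big].
\end{equation}
She discounts at rate $\delta>0$, consumes at rate $c_t$ and holds job $\zeta_t$. Her $n$th change of occupation takes place at time $\tau_n$ and has disutility $C_n$. There are finitely many jobs. Job $a$ has felicity function $u_a$ and wage $\epsilon_a\ge0$, and we write $\bar\epsilon=\max_a\epsilon_a$.

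\medskip\noindent{\bf Occupations and Switching Costs:} The jobs are partitioned into nonempty sets $\mathfrak B_0,\dots,\mathfrak B_N$, called occupations. Jobs within an occupation can be exchanged freely. Occupation $0$ is retirement: $\mathfrak B_0=\{R\}$ and $\epsilon_R=0$. The permitted \emph{moves} form a set $\mathcal E$ of pairs $(i,j)$ with $i\ne0$ and $j\neq i$. Move $(i,j)$ has a fee $K_{ij}\ge0$, paid from wealth, and a disutility $C_{ij}\ge0$. A \emph{route} is a finite sequence of consecutive moves.

\medskip\noindent{\bf Financial Market:} A bond earns interest at rate $r>0$, and a stock follows $dS_t/S_t=\mu\,dt+\sigma\,dW_t$ with $\mu>r$ and $\sigma>0$. The filtration is the augmented filtration of the Brownian motion $W$. We put $\theta=(\mu-r)/\sigma$ and $H_t=\exp(-(r+\theta^2/2)t-\theta W_t)$.

\medskip\noindent{\bf Wealth and Budget Constraint:} A \emph{plan} starting in occupation $\iota_0=i$ is a sequence $\alpha=(\tau_n,\iota_n)_{n\ge1}$. The $\tau_n$ are $[0,\infty]$-valued stopping times, nondecreasing in $n$ and tending to infinity. Each $\iota_n$ is $\mathcal F_{\tau_n}$-measurable, with $(\iota_{n-1},\iota_n)\in\mathcal E$ on $\{\tau_n<\infty\}$. We set $\tau_0=0$ and $\alpha_t=\iota_n$ on $[\tau_n,\tau_{n+1})$. The costs of the $n$th move are denoted by $K_n$ and $C_n$, and terms with $\tau_n=\infty$ are omitted from all sums. Let $\cP_i$ be the set of plans with
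\begin{equation}\label{eq:finite}
\E\sum_n\big(H_{\tau_n}K_n+e^{-\delta\tau_n}C_n\big)<\infty .
\end{equation}
If the amount $\pi_t$ is held in the stock, wealth is
\begin{equation}\label{eq:wealth}
X_t=x+\int_0^t\big(rX_s+(\mu-r)\pi_s+\epsilon_{\zeta_s}-c_s\big)ds+\int_0^t\sigma\pi_s\,dW_s-\sum_{\tau_n\le t}K_n .
\end{equation}
For $x\ge0$, the admissible set $\mathcal A_i(x)$ consists of the strategies $(c,\pi,\zeta,\alpha)$ such that
\begin{itemize}
\item[(a)] $\alpha\in\cP_i$, and $\zeta$ is progressively measurable with $\zeta_t\in\mathfrak B_{\alpha_t}$;
\item[(b)] $c\ge0$ and $\pi$ are progressively measurable, and $\int_0^t(c_s+\pi_s^2)ds<\infty$ a.s.\ for all $t$;
\item[(c)] $X_t\ge0$ for all $t\ge 0$.
\end{itemize}

\begin{as}\label{as:u}
Each $u_a$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $u_a'(\infty)=0$ and $u_a(0)=u_a(0+)\ge-\infty$.
\end{as}

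Let $I_a$ be the inverse of $u_a'$, extended by zero on $[u_a'(0+),\infty)$. The conjugate $\tilde u_a(z)=\sup_{c\ge0}(u_a(c)-zc)$ is convex and $C^1$, with $\tilde u_a'=-I_a$. Let $n_2<0$ and $n_1>1$ be the roots of $\frac{\theta^2}{2}n(n-1)+(\delta-r)n-\delta=0$.

\begin{as}\label{as:int}
$\int_0^1\eta^{-n_2}I_a(\eta)\,d\eta<\infty$ for every job $a$.
\end{as}

\begin{as}\label{as:cycle}
Every cycle of moves contains a move with $K_{ij}+C_{ij}>0$.
\end{as}

The first two assumptions are those of Jeon and Koo, except that we allow $u_a(0)=-\infty$. The third says that freely interchangeable jobs have been placed in one occupation. All three are in force throughout.

\begin{pr}\label{pr:main}
For $x>0$, find $V_i(x)=\sup_{\mathcal A_i(x)}U$ and a strategy attaining it.
\end{pr}

We define $V_i(0)$ by the same formula.

\begin{rem}\label{rem:JK}
Jeon and Koo take $u_R=u$ and two jobs with $u_a(c)=u(\kappa_ac)$, where $0<\kappa_1<\kappa_2<1$ and $0<\epsilon_2<\epsilon_1$. Their problem is the case $N=1$, $\mathfrak B_1=\{1,2\}$, $\mathcal E=\{(1,0)\}$, with zero costs. By the \emph{two-job model} we mean the same data with $\mathfrak B_1=\{1\}$, $\mathfrak B_2=\{2\}$, free retirement from both jobs, and costs on the moves $(1,2)$ and $(2,1)$.
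\end{rem}

\noindent The solution proceeds as follows.
\begin{itemize}
\item[(Step 1)] We bound $V_i$ by the lower value of a game.
\item[(Step 2)] We construct a solution of the HJBQV system of the game.
\item[(Step 3)] We obtain from it a Nash equilibrium and an admissible strategy.
\item[(Step 4)] We show that this strategy attains the bound.
\end{itemize}

\section{A Dual Optimization Problem}\label{sec:dual}

Following He and Pag\`es (1993) and El Karoui and Jeanblanc-Picqu\'e (1998), we attach a nonincreasing multiplier to the borrowing constraint. Let $\NI$ be the set of positive, adapted, right-continuous, nonincreasing processes $D$ with $D_{0-}=1$.

\begin{pro}\label{pro:budget}
For every strategy in $\mathcal A_i(x)$ and every $D\in\NI$,
\begin{equation}\label{eq:budget}
\E\Big[\int_0^\infty H_tD_tc_t\,dt+\sum_nH_{\tau_n}D_{\tau_n-}K_n\Big]\le x+\E\int_0^\infty H_tD_t\epsilon_{\zeta_t}dt\le x+\frac{\bar\epsilon}{r}.
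\end{equation}
This remains true if \eqref{eq:finite} is not assumed.
\end{pro}

\begin{proof}
The product rule gives a continuous local martingale $M$, with $M_0=0$, such that
\begin{equation}\label{eq:product}
H_tD_tX_t+\int_0^tH_sD_s(c_s-\epsilon_{\zeta_s})ds+\sum_{\tau_n\le t}H_{\tau_n}D_{\tau_n-}K_n=x+\int_{[0,t]}H_sX_s\,dD_s+M_t .
\end{equation}
Since $X\ge0$, the first term on the left is nonnegative and the integral on the right is nonpositive. Localization and monotone convergence yield \eqref{eq:budget}.
\end{proof}

\subsection{Dual Value Function}

For $z>0$ put $Y_t=ze^{\delta t}H_t$ and
\[
f_i(z)=\max_{a\in\mathfrak B_i}\big(\tilde u_a(z)+\epsilon_az\big),\qquad \psi(z)=\max_a\tilde u_a(z)^+ .
\]
Fix a Borel maximizer $a_i(z)$. The function $f_i$ is convex, and wherever it is differentiable,
\begin{equation}\label{eq:fprime}
f_i'(z)=\epsilon_{a_i(z)}-I_{a_i(z)}(z).
\end{equation}
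Also $\min_au_a(1)-z\le f_i(z)\le\psi(z)+\bar\epsilon z$.

We have $u_{\zeta_t}(c_t)\le\psi(Y_t)+Y_tc_t$. By \eqref{eq:budget} and Lemma \ref{lem:int}(a) with infinite barriers, $U$ is therefore well defined in $[-\infty,\infty)$. For the same reasons, \eqref{eq:finite} excludes only strategies with $U=-\infty$.

Given $D\in\NI$ and a plan $\alpha$ with retirement time $\tau_R=\inf\{t:\alpha_t=0\}$, set
\[
Z_{0-}=z,\qquad Z_t=Y_tD_t\quad(t<\tau_R),\qquad Z_t=Y_tD_{\tau_R-}\quad(t\ge\tau_R),
\]
and
\begin{equation}\label{eq:game}
\cJ_i(z;D,\alpha)=\E\Big[\int_0^\infty e^{-\delta t}f_{\alpha_t}(Z_t)\,dt-\sum_ne^{-\delta\tau_n}\big(K_nZ_{\tau_n-}+C_n\big)\Big].
\end{equation}
As $Z\le Y$, this is well defined in $(-\infty,\infty]$. The multiplier is frozen at retirement, as in Jeon and Koo. The integral after $\tau_R$ thus contributes their terminal payoff $e^{-\delta\tau_R}J_R(Z_{\tau_R-})$, where $J_R(z)=\E\int_0^\infty e^{-\delta t}\tilde u_R(Y_t)dt$.

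Apply \eqref{eq:budget} to the multiplier $Z/Y$. For every admissible strategy with $U>-\infty$ we get
\begin{equation}\label{eq:weak}
\cJ_i(z;D,\alpha)+zx-U\ \ge\ \E\int_0^\infty e^{-\delta t}\big(\tilde u_{\zeta_t}(Z_t)+Z_tc_t-u_{\zeta_t}(c_t)\big)dt\ \ge\ 0 .
\end{equation}
Define the \emph{dual value function} $J_i$ and the \emph{upper value} $\overline J_i$ by
\[
J_i(z)=\sup_{\alpha\in\cP_i}\inf_{D\in\NI}\cJ_i(z;D,\alpha),\qquad \overline J_i(z)=\inf_{D\in\NI}\sup_{\alpha\in\cP_i}\cJ_i(z;D,\alpha).
\]
Then $J_0=J_R$, and for $x\ge0$ and $z>0$,
\begin{equation}\label{eq:weak2}
V_i(x)\le J_i(z)+zx\le\overline J_i(z)+zx .
\end{equation}

\subsection{A Two-person Zero-sum Game}

In \eqref{eq:game} a controller minimizes over $D$ and a switcher maximizes over $\alpha$. We let the controller observe the occupation. A \emph{rule} is a map $\alpha\mapsto D^\alpha\in\NI$ such that $D^\alpha_t$ depends only on the paths of $W$ and $\alpha$ up to time $t$. This is a strategy in the sense of Elliott and Kalton (1972).

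\begin{pr}[Game]\label{pr:game}
Find a Nash equilibrium, that is, a rule and a plan $\hat\alpha$ such that
\[
\cJ_i(z;D^\alpha,\alpha)\le\cJ_i(z;D^{\hat\alpha},\hat\alpha)\le\cJ_i(z;D,\hat\alpha)\qquad\text{for all }\alpha\in\cP_i,\ D\in\NI .
\]
\end{pr}

At an equilibrium the middle term equals $J_i(z)$. We will use \emph{barrier rules}. For $b_1,\dots,b_N\in(0,\infty]$ and $b_0=\infty$, such a rule is given by
\begin{equation}\label{eq:barrier}
D_t^\alpha=\min\Big\{1,\ \inf_{0\le s\le t}\frac{b_{\alpha_s}}{Y_s}\Big\}.
\end{equation}
Under it $Z=YD^\alpha$ and $Z_t\le b_{\alpha_t}$, and $D^\alpha$ decreases only when $Z_t=b_{\alpha_t}$. Jumps occur only at time $0$ and at moves, and then $Z_t=Z_{t-}\wedge b_{\alpha_t}$.

\section{Optimal Strategies}\label{sec:opt}

\subsection{The HJBQV system}

Put
\[
\cL=\frac{\theta^2}{2}z^2\frac{d^2}{dz^2}+(\delta-r)z\frac{d}{dz}-\delta,\qquad \mathcal M_iQ(z)=\max_{j:(i,j)\in\mathcal E}\big(Q_j(z)-K_{ij}z-C_{ij}\big),
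\]
with $\max\emptyset=-\infty$. The controller can lower $Z$ for free, and the switcher can obtain $\mathcal M_iQ$ by moving. This suggests the system
\begin{equation}\label{eq:HJB}
\max\big\{\min\{\cL Q_i+f_i,\,-Q_i'\},\ \mathcal M_iQ-Q_i\big\}=0,\qquad i=0,\dots,N .
\end{equation}
We call $Q=(Q_0,\dots,Q_N)$ a \emph{regular solution} if \eqref{eq:HJB} holds a.e.\ on $(0,\infty)$ and each $Q_i$ is convex, nonincreasing and $C^{1,1}_{\rm loc}$, with $Q_i'(0+)=-\infty$ and $Q_i(z)=o(z^{n_2})$ as $z\downarrow0$.

For functions with these properties, define the barrier and the switching region by
\[
b_i=\inf\{z:Q_i'(z)=0\}\in(0,\infty],\qquad \SR_i=\{z>0:Q_i(z)=\mathcal M_iQ(z)\}.
\]
Then $Q_i$ is constant on $[b_i,\infty)$, and \eqref{eq:HJB} is equivalent to the following three conditions:
\begin{itemize}
\item[(H1)] $Q_i\ge\mathcal M_iQ$;
\item[(H2)] $\cL Q_i+f_i\le0$ a.e.\ on $(0,b_i)$;
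\item[(H3)] $\cL Q_i+f_i\ge0$ a.e.\ outside $\SR_i$.
\end{itemize}

\subsection{Solution to the HJBQV system}

We use the operators $\Xi_\lambda$ and $\Pi_\lambda$ and the classes $\cG_\lambda$ of Appendix \ref{app:op}. The function $w=\Xi_\lambda F$ solves $(\cL-\lambda)w+F=0$, and $w=\Pi_\lambda F$ solves $\min\{(\cL-\lambda)w+F,-w'\}=0$. Both are given by explicit integrals.

\begin{pro}\label{pro:exist}
System \eqref{eq:HJB} has a regular solution.
\end{pro}

\begin{proof}
{\bf (i) An invariant class.} Let $g(z)=\int_z^1\min_aI_a(\eta)d\eta$. Each $\tilde u_a-g$ is nonincreasing, and is at least $u_a(1)-z$ for $z\ge1$. Hence, for a large constant $L$, the functions
\[
\underline f=g-z-L,\qquad\overline f=\max_if_i,\qquad f^\sharp=g+\bar\epsilon z
\]
satisfy $\underline f\le f_i\le\overline f$, and $f_i-f^\sharp$ is nonincreasing. All three lie in $\cG_0$. Let $\underline Q,\overline Q,Q^\sharp$ be their images under $\Xi_0$. Since $g'(0+)=-\infty$, we have $(Q^\sharp)'(0+)=-\infty$, and $f^\sharp$ is strictly decreasing on some interval $(0,z_0)$.

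Let $\cK$ be the set of convex nonincreasing functions $q$ such that $\underline Q\le q\le\overline Q$ and $q-Q^\sharp$ is nonincreasing. This set contains $\underline Q$, is closed under pointwise limits, and does not depend on the costs. Its elements are $o(z^{n_2})$ at zero and have slope $-\infty$ there. By convexity, they and their derivatives are bounded on compact sets, uniformly over $\cK$.

Fix $\lambda>0$. If $Q\in\cK^{N+1}$, then $Q_i\vee\mathcal M_iQ\in\cK$, because the costs are nonnegative. Define
\[
(TQ)_i=\Pi_\lambda F_i,\qquad F_i=f_i+\lambda\,(Q_i\vee\mathcal M_iQ).
\]
The function $F_i\in\cG_\lambda$ is strictly decreasing on $(0,z_0)$. By Lemma \ref{lem:op}, $(TQ)_i$ is convex and nonincreasing, and
\[
\underline Q=\Pi_\lambda(\underline f+\lambda\underline Q)\le(TQ)_i\le\Xi_\lambda(\overline f+\lambda\overline Q)=\overline Q .
\]
By the same lemma,
\[
(TQ)_i-Q^\sharp=(\Pi_\lambda F_i-\Xi_\lambda F_i)+\big(\Xi_\lambda F_i-\Xi_\lambda(f^\sharp+\lambda Q^\sharp)\big)
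\]
is a sum of two nonincreasing functions. So $T$ maps $\cK^{N+1}$ into itself.

\smallskip\noindent{\bf (ii) The penalized system.} The map $T$ preserves order. Its iterates from $(\underline Q,\dots,\underline Q)$ therefore increase, and by Lemma \ref{lem:op}(c) their limit $Q^\lambda\in\cK^{N+1}$ is a fixed point. Put $p_i^\lambda=\lambda(\mathcal M_iQ^\lambda-Q^\lambda_i)^+$. By Lemma \ref{lem:op}(b), $Q_i^\lambda$ is $C^2$ and has negative slope exactly on an interval $(0,\beta_i^\lambda)$ with $\beta^\lambda_i\ge z_0$. Moreover,
\begin{equation}\label{eq:pen}
\cL Q^\lambda_i+f_i+p_i^\lambda\ge0,\quad\text{with equality for }z\le\beta_i^\lambda .
\end{equation}
For $z\le\beta_i^\lambda$ this reads
\[
\frac{\theta^2}{2}z^2(Q_i^\lambda)''+p_i^\lambda=\delta Q_i^\lambda-(\delta-r)z(Q_i^\lambda)'-f_i .
\]
Both terms on the left are nonnegative, and the right side is locally bounded uniformly in $\lambda$. For $z\ge\beta_i^\lambda$, the function $Q^\lambda_i$ is constant and $p_i^\lambda$ is nonincreasing. Since $\beta_i^\lambda\ge z_0$, it follows that $(Q_i^\lambda)''$ and $p_i^\lambda$ are bounded on compact subsets of $(0,\infty)$, uniformly in $\lambda$ and in the costs.

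\smallskip\noindent{\bf (iii) The limit.} Along a sequence $\lambda\to\infty$, the functions $Q^\lambda$ converge in $C^1_{\rm loc}$ to some $Q\in\cK^{N+1}$, and their second derivatives converge weakly-$*$ on compact sets. In particular $Q_i\in C^{1,1}_{\rm loc}$. The bound on $p_i^\lambda$ gives (H1). A compact subset of $\{Q_i'<0\}$ eventually lies in $(0,\beta_i^\lambda)$, where $\cL Q_i^\lambda+f_i\le0$. This gives (H2). On a compact set disjoint from $\SR_i$ we eventually have $p_i^\lambda=0$, so \eqref{eq:pen} gives (H3).
\end{proof}

For the rest of this section, $Q$ is any regular solution. A move $(i,j)$ is \emph{active at $z$} if $Q_i(z)=Q_j(z)-K_{ij}z-C_{ij}$. We write
\[
\Delta_i=\delta Q_i-(\delta-r)zQ_i'-f_i,\qquad\text{so that}\quad \cL Q_i+f_i=\tfrac{\theta^2}{2}z^2Q_i''-\Delta_i .
\]

\begin{lem}\label{lem:prop}\
\begin{itemize}
\item[(a)] If $(i,j)$ is active at $z$, then $Q_j'(z)=Q_i'(z)+K_{ij}$. The moves active at $z$ contain no cycle.
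\item[(b)] $z\in\SR_i$ if and only if $z\wedge b_i\in\SR_i$.
\item[(c)] $\Delta_i\ge0$ on $(0,b_i)$, and $\frac{\theta^2}{2}z^2Q_i''\le\Delta_i^+$ a.e. Outside $\SR_i$ equality holds at every point, so $Q_i''$ is locally Lipschitz there.
\item[(d)] If $b_i<\infty$ and $b_i\notin\SR_i$, then $Q_i''(b_i)=0$ and $\delta Q_i(b_i)=f_i(b_i)<f_i(z)$ for all $z>b_i$. In particular $b_0=\infty$.
\end{itemize}
\end{lem}

\begin{proof}
{\bf (a)} By (H1), the $C^1$ function $Q_i-Q_j+K_{ij}z+C_{ij}$ has a minimum at $z$. Summing the equalities around an active cycle would give $\sum(K_{ij}z+C_{ij})=0$, contrary to Assumption \ref{as:cycle}.

{\bf (b)} Let $z>b_i$. On $[b_i,\infty)$ the function $Q_i-\mathcal M_iQ$ is nonnegative and nondecreasing, so $z\in\SR_i$ implies $b_i\in\SR_i$. Conversely, let $(i,j)$ be active at $b_i$. By (a), the convex nonincreasing function $Q_j-K_{ij}z$ has slope zero at $b_i$. It is thus constant on $[b_i,\infty)$, and the move is active at $z$.

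{\bf (c)} On $(0,b_i)$, convexity and (H2) give $0\le\frac{\theta^2}{2}z^2Q_i''\le\Delta_i$ a.e., and (H3) makes the second inequality an equality outside $\SR_i$. On $(b_i,\infty)$ we have $Q_i''=0$, and (H3) gives $\Delta_i\le0$ outside $\SR_i$. Finally, $\Delta_i$ is locally Lipschitz and $\SR_i$ is closed in $(0,\infty)$.

{\bf (d)} The proof of (c) and continuity give $\Delta_i(b_i)=0$. Hence $Q_i''(b_i)=0$ and $\delta Q_i(b_i)=f_i(b_i)$. Suppose that $f_i(z)\le f_i(b_i)$ for some $z>b_i$. By convexity, $f_i\ge\delta Q_i(b_i)$ on $(0,b_i)$. For $y<b_i$ we also have $Q_i(y)-Q_i(b_i)\le(b_i-y)|Q_i'(y)|$. By (c), $Q_i''\le L|Q_i'|$ on a left neighborhood of $b_i$, for some constant $L$. Since $Q_i'(b_i)=0$, Gronwall's inequality makes $Q_i'$ vanish there, contrary to the definition of $b_i$. The last claim follows because $\SR_0$ is empty and $f_0$ is nonincreasing.
\end{proof}

\subsection{Verification I: Dual Problem}

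From now on $D^\alpha$ is the rule \eqref{eq:barrier} with the barriers of $Q$. We use It\^o's formula for $C^{1,1}_{\rm loc}$ functions of a continuous semimartingale, which follows from the It\^o--Tanaka and occupation times formulas (Revuz and Yor, 1999, Chapter VI, \S1). Between moves $d\langle Z\rangle_t=\theta^2Z_t^2dt$, so $Z$ spends zero time in any Lebesgue null set.

\begin{pro}\label{pro:plan}
Let $z>0$ and $x=-Q_i'(z)$. There is a plan $\hat\alpha\in\cP_i$ with the following properties, where $\hat D=D^{\hat\alpha}$ and $\hat Z=Y\hat D$.
\begin{itemize}
\item[(a)] $\hat Z_t\notin\SR_{\hat\alpha_t}$ for all $t$, and the $n$th move is active at $\hat Z_{\tau_n-}$.
\item[(b)] Together with $\hat\alpha$, the processes
\begin{equation}\label{eq:policy}
\hat\zeta_t=a_{\hat\alpha_t}(\hat Z_t),\qquad\hat c_t=I_{\hat\zeta_t}(\hat Z_t),\qquad\hat\pi_t=\frac\theta\sigma\hat Z_tQ''_{\hat\alpha_t}(\hat Z_t)
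\end{equation}
form a strategy in $\mathcal A_i(x)$. Its wealth is $\hat X_t=-Q'_{\hat\alpha_t}(\hat Z_t)$.
\end{itemize}
\end{pro}

\begin{proof}
{\bf (a)} Start from $\tau_0=0$, $\iota_0=i$ and $d_0=1$. Given $\tau_n<\infty$, $\iota_n=j$ and $d_n$, put
\[
D_t^{(n)}=\min\Big\{d_n,\inf_{\tau_n\le s\le t}\frac{b_j}{Y_s}\Big\},\qquad\tau_{n+1}=\inf\{t\ge\tau_n:Y_tD_t^{(n)}\in\SR_j\}.
\]
If $\tau_{n+1}=\infty$, there are no further moves. Otherwise let $d_{n+1}=d_n$ when $\tau_{n+1}=\tau_n$, and $d_{n+1}=D^{(n)}_{\tau_{n+1}}$ when $\tau_{n+1}>\tau_n$. The point $y_{n+1}=Y_{\tau_{n+1}}d_{n+1}$ lies in $\SR_j$, by Lemma \ref{lem:prop}(b) in the first case and by closedness in the second. Let $\iota_{n+1}$ be the least $l$ such that $(j,l)$ is active at $y_{n+1}$.

Suppose that on some path $\tau_n\uparrow\tau<\infty$. The sequence $d_n$ is nonincreasing and at least $\min\{1,\min_jb_j/\max_{[0,\tau]}Y\}$. So $y_n$ has a limit $y>0$. The moves made infinitely often contain a cycle, and by continuity they are all active at $y$. This contradicts Lemma \ref{lem:prop}(a).

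Hence $\tau_n\to\infty$. By construction $\hat D=D^{(n)}$ on $[\tau_n,\tau_{n+1})$ and $\hat Z_{\tau_n-}=y_n$, which proves (a). Condition \eqref{eq:finite} is checked below.

{\bf (b)} Define $\hat X_t=-Q'_{\hat\alpha_t}(\hat Z_t)\ge0$, with $\hat X_{0-}=x$. On $(0,b_j)\setminus\SR_j$ we have $\cL Q_j+f_j=0$. Lemma \ref{lem:prop}(c) allows us to differentiate this equation a.e., which gives
\[
\frac{\theta^2}{2}z^2Q_j'''+(\delta-r)zQ_j''=rQ_j'-\theta^2zQ_j''-f_j' .
\]
Apply It\^o's formula to $-Q_j'(\hat Z)$ on $[\tau_n,\tau_{n+1})$, where $j=\iota_n$. The term in $d\hat D$ vanishes by Lemma \ref{lem:prop}(d). Using \eqref{eq:fprime}, we obtain
\[
d\hat X_t=\big(r\hat X_t+(\mu-r)\hat\pi_t+\epsilon_{\hat\zeta_t}-\hat c_t\big)dt+\sigma\hat\pi_t\,dW_t .
\]
The processes $\hat c$ and $\hat\pi$ are pathwise bounded on bounded time intervals. By Lemma \ref{lem:prop}(a), the $n$th move lowers $\hat X$ by exactly $K_n$. A jump of $\hat Z$ down to the current barrier does not change $\hat X$. So $\hat X$ satisfies \eqref{eq:wealth}, and Proposition \ref{pro:budget} gives $\E\sum H_{\tau_n}K_n<\infty$.

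To bound the disutilities we derive an inequality for an arbitrary plan $\alpha$, with $Z=YD^\alpha$. Since $Q_j$ is constant on $[b_j,\infty)$, the changes of $D^\alpha$ do not affect $Q_{\alpha_t}(Z_t)$. It\^o's formula gives
\[
e^{-\delta t}Q_{\alpha_t}(Z_t)=Q_i(z)+\int_0^te^{-\delta s}\cL Q_{\alpha_s}(Z_s)ds+\sum_{\tau_n\le t}e^{-\delta\tau_n}(Q_{\iota_n}-Q_{\iota_{n-1}})(Z_{\tau_n-})+M_t
\]
for a local martingale $M$. Let $\rho_m\uparrow\infty$ be bounded localizing times. By (H1) and (H2),
\begin{equation}\label{eq:ver}
Q_i(z)\ge\E\Big[\int_0^{\rho_m}e^{-\delta t}f_{\alpha_t}(Z_t)dt-\sum_{\tau_n\le\rho_m}e^{-\delta\tau_n}(K_nZ_{\tau_n-}+C_n)+e^{-\delta\rho_m}Q_{\alpha_{\rho_m}}(Z_{\rho_m})\Big].
\end{equation}
By (a) and (H3), equality holds for $\hat\alpha$. By Lemma \ref{lem:int}, as $m\to\infty$ the integral converges in $L^1$ and the last term tends to zero in $L^1$. For $\hat\alpha$ the expected sum therefore stays bounded, and \eqref{eq:finite} follows.
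\end{proof}

\begin{thm}\label{thm:nash}
Let $\hat\alpha$ be the plan of Proposition \ref{pro:plan}. Then
\begin{itemize}
\item[(a)] $\cJ_i(z;D^\alpha,\alpha)\le Q_i(z)$ for all $\alpha\in\cP_i$;
\item[(b)] $\cJ_i(z;D^{\hat\alpha},\hat\alpha)=Q_i(z)$;
\item[(c)] $\cJ_i(z;D,\hat\alpha)\ge Q_i(z)$ for all $D\in\NI$.
\end{itemize}
Hence the barrier rule and $\hat\alpha$ solve Problem \ref{pr:game}, and $J=(J_0,\dots,J_N)$ is the unique regular solution of \eqref{eq:HJB}.
\end{thm}

\begin{proof}
Parts (a) and (b) follow by letting $m\to\infty$ in \eqref{eq:ver}.

For (c), write \eqref{eq:product} for the strategy \eqref{eq:policy} and $D=\hat D$. The integral with respect to $\hat D$ vanishes, because $\hat X_t=0$ whenever $\hat Z_t=b_{\hat\alpha_t}$. Moreover $zH_t\hat D_t\hat X_t=e^{-\delta t}\hat Z_t|Q'_{\hat\alpha_t}(\hat Z_t)|$. Lemma \ref{lem:int}(b) applies to this term, since $y|Q_j'(y)|\le2(Q_j(y/2)-Q_j(y))$ by convexity. Localizing and passing to the limit, we find
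\[
zx=\E\Big[\int_0^\infty e^{-\delta t}\hat Z_t(\hat c_t-\epsilon_{\hat\zeta_t})dt+\sum_ne^{-\delta\tau_n}K_n\hat Z_{\tau_n-}\Big].
\]
Add this to (b) and use $u_{\hat\zeta_t}(\hat c_t)=f_{\hat\alpha_t}(\hat Z_t)+\hat Z_t(\hat c_t-\epsilon_{\hat\zeta_t})$. The utility of the strategy \eqref{eq:policy} is then
\begin{equation}\label{eq:attain}
\hat U=Q_i(z)+zx,\qquad x=-Q_i'(z).
\end{equation}
Now (c) follows from \eqref{eq:weak}. Parts (a) and (c) give $Q_i=J_i$ for every regular solution $Q$, and one exists by Proposition \ref{pro:exist}.
\end{proof}

\subsection{Verification II: Duality Theorem}

We now write $J_i$ in place of $Q_i$.

\begin{thm}\label{thm:main}
Let $i$ be any occupation and let $x>0$.
\begin{itemize}
\item[(a)] The set $\Lambda=\{z>0:-J_i'(z)=x\}$ is a nonempty compact interval. For each $z\in\Lambda$, the strategy of Proposition \ref{pro:plan} is optimal for Problem \ref{pr:main}.
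\item[(b)] The value functions are conjugate:
\[
V_i(x)=\min_{z>0}\big(J_i(z)+zx\big),\qquad J_i(z)=\max_{x'\ge0}\big(V_i(x')-zx'\big).
\]
If some job in $\mathfrak B_i$ has a positive wage, then $b_i<\infty$.
\item[(c)] $V_i$ is strictly increasing and strictly concave, and its superdifferential at $x$ is $\Lambda$.
\item[(d)] Suppose that $V_i$ is not differentiable at $x$. Then there is a route without repeated occupations, from $i$ to some $k\ne0$, whose total fee is $x$ and which it is optimal to take at time $0$. If $C$ is its total disutility, then
\begin{equation}\label{eq:kink}
\Lambda\subset[b_k,\infty),\qquad b_k\notin\SR_k,\qquad J_i(z)=J_k(b_k)-xz-C\quad(z\in\Lambda).
\end{equation}
In particular, $V_i$ is $C^1$ outside a finite set.
\end{itemize}
\end{thm}

\begin{proof}
{\bf (a), (b)} Let $a\in\mathfrak B_i$. With wealth $x'>0$ the agent can stay in job $a$ and consume $\epsilon_a+rx'$ forever. By \eqref{eq:weak2},
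\[
J_i(z)\ge u_a(\epsilon_a+rx')/\delta-zx'\qquad\text{for all }x'>0 .
\]
Hence $J_i'(\infty)=0$. As $J_i'$ is continuous and nondecreasing with $J_i'(0+)=-\infty$, the set $\Lambda$ is a nonempty compact interval. Optimality and both conjugacy relations follow from \eqref{eq:weak2} and \eqref{eq:attain}.

If $\epsilon_a>0$, the same estimate shows that $J_i$ is bounded below, so $zJ_i'(z)\to0$ as $z\to\infty$. Since $f_i(z)\ge u_a(\epsilon_a/2)+\epsilon_az/2$, we get $\Delta_i(z)\to-\infty$. Lemma \ref{lem:prop}(c) then gives $b_i<\infty$.

{\bf (c)} By (b), $V_i$ is concave and strictly increasing. A number $z$ is a supergradient at $x$ exactly when $z>0$ and $V_i(x)=J_i(z)+zx$, that is, when $z\in\Lambda$. Different values of $x$ give disjoint sets $\Lambda$, so $V_i$ is strictly concave.

{\bf (d)} Now $\Lambda$ has an interior point $z$, and $J_i$ is affine on $\Lambda$. Starting from $i$, follow moves that are active at $z$ for as long as possible. By Lemma \ref{lem:prop}(a) no occupation is repeated, and we end at some $k$ with $z\notin\SR_k$.

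Suppose that $(j,l)$ is on this route and that $J_j$ is affine on $\Lambda$. The convex function $y\mapsto J_l(y)-K_{jl}y-C_{jl}$ lies below $J_j$ and touches it at the interior point $z$. The two functions therefore agree on $\Lambda$. By induction $J_k$ is affine on $\Lambda$, say with slope $-x'\le0$.

If $x'>0$, then $\Delta_k=0$ near $z$ by Lemma \ref{lem:prop}(c), and so $f_k'=-rx'$ there. By \eqref{eq:fprime}, at every point near $z$ some job satisfies $I_a=\epsilon_a+rx'$. This is impossible, since there are finitely many jobs and each $I_a$ takes each positive value only once.

Thus $x'=0$. The total fee of the route is then $x$, and \eqref{eq:kink} follows with the help of Lemma \ref{lem:prop}(b). We have $k\neq0$ because $b_0=\infty$. Taking the route and then using the strategy of Proposition \ref{pro:plan} for $(k,z)$ yields the utility $J_k(b_k)-C=V_i(x)$. There are only finitely many routes without repetition.
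\end{proof}

\begin{rem}\label{rem:common}
Suppose that $b_1=\dots=b_N$, and let $D_t^*=\min\{1,\inf_{s\le t}b_1/Y_s\}$. Then $\cJ_i(z;D^*,\alpha)=\cJ_i(z;D^\alpha,\alpha)$ for every plan $\alpha$. So $(D^*,\hat\alpha)$ is a saddle point in $\NI\times\cP_i$, and $\overline J_i=J_i$. This is automatic when $N=1$. For the data of Jeon and Koo we recover the existence of their saddle point and their duality theorem. Their multiplier is unique by Theorem \ref{thm:main}(d), since all fees vanish.
\end{rem}

\section{Effects of Switching Costs}\label{sec:effects}

\subsection{A gap between the upper and lower values}

When the barriers differ, a controller who cannot observe the occupation may do strictly worse. The switcher can postpone a move until the controller has lowered $Z$, and so pay the fee at a lower shadow price.

\begin{thm}\label{thm:gap}
Suppose that $u_a'(0+)=\infty$ for every job $a$, and that $V_i$ is not differentiable at $x>0$. Then $\overline J_i(z)>J_i(z)$ for every $z$ with $-J_i'(z)=x$, and
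\[
V_i(x)<\inf_{z>0}\big(\overline J_i(z)+zx\big).
\]
\end{thm}

\begin{proof}
Take $\Lambda$, the route, $k$ and $C$ from Theorem \ref{thm:main}(d), and fix $z\in\Lambda$. Let $\hat\alpha,\hat D,\hat Z,\hat\zeta,\hat c$ be given by Proposition \ref{pro:plan} for $(k,z)$. Then $\hat Z_0=b_k$. Let $\alpha^*\in\cP_i$ take the route at time $0$ and then follow $\hat\alpha$. By \eqref{eq:kink}, $\cJ_i(z;\hat D,\alpha^*)=J_i(z)$.

\smallskip\noindent{\bf (i) A short delay is profitable against $\hat D$.} Choose $b\in(0,b_k)$ with $[b,\infty)\cap\SR_k=\emptyset$, and let $\rho=\inf\{s:\hat Z_s\le b\}$. Then $\rho>0$, and $\hat\alpha$ makes no move on $[0,\rho]$. For $t>0$, let $\alpha^t$ stay in $i$ until $\rho\wedge t$, take the route at that time, and then follow $\hat\alpha$. We have
\[
\cJ_i(z;\hat D,\alpha^t)-J_i(z)=\E\Big[\int_0^{\rho\wedge t}e^{-\delta s}(f_i-f_k)(\hat Z_s)ds+C\big(1-e^{-\delta(\rho\wedge t)}\big)+x\big(z-e^{-\delta(\rho\wedge t)}\hat Z_{\rho\wedge t}\big)\Big].
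\]
On $[0,\rho]$ we have $b\le\hat Z_s\le b_k\min\{1,Y_s/z\}$, and $b_k\le z$. So, for some constant $L$, the right side is at least
\[
-Lt+xb_k\big(1-e^{-\sqrt t}\big)\,\mathbb P\big(\rho>t,\ Y_t\le ze^{-\sqrt t}\big).
\]
As $t\downarrow0$, the probability tends to $\mathbb P(\theta W_1\ge1)>0$. We can therefore fix $t>0$ such that
\begin{equation}\label{eq:gain}
\cJ_i(z;\hat D,\alpha^t)>J_i(z).
\end{equation}

\noindent{\bf (ii) No other control avoids the loss.} Suppose that $\overline J_i(z)=J_i(z)$. Choose $D^m\in\NI$ with $\sup_\alpha\cJ_i(z;D^m,\alpha)\to J_i(z)$. The plans $\alpha^*$ and $\alpha^t$ have the same retirement time, so $D^m$ produces the same process $Z^m$ under both. Apply \eqref{eq:weak} to the optimal strategy of Theorem \ref{thm:main}(d), whose plan is $\alpha^*$ and whose utility is $J_i(z)+zx$. This gives
\[
\E\int_0^\infty e^{-\delta s}\big(\tilde u_{\hat\zeta_s}(Z^m_s)+Z_s^m\hat c_s-u_{\hat\zeta_s}(\hat c_s)\big)ds\longrightarrow0 .
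\]
Since $u_a'(0+)=\infty$, the bracket is a strictly convex nonnegative function of $Z_s^m$ that vanishes only at $\hat Z_s$. Along a subsequence, $Z^m\to\hat Z$ a.e.\ with respect to $ds\otimes d\mathbb P$. The processes $Z^m/Y$ are nonincreasing. Hence, almost surely, $\limsup_mZ^m_{s-}\le\hat Z_{s-}$ for every $s>0$.

All moves of $\alpha^t$ occur at positive times. We may apply Fatou's lemma to both terms of \eqref{eq:game}, using $Z^m\le Y$, condition \eqref{eq:finite} and $f_j(Z^m)\ge\min_au_a(1)-Y$. Thus
\[
\cJ_i(z;\hat D,\alpha^t)\le\liminf_m\cJ_i(z;D^m,\alpha^t)\le J_i(z),
\]
which contradicts \eqref{eq:gain}.

\smallskip\noindent{\bf (iii) The duality gap.} The processes $zD$ with $z>0$ and $D\in\NI$, including their values at $0-$, form a convex set. Each $\cJ_i(\cdot\,;\cdot,\alpha)$ is convex on this set, so $\overline J_i$ is convex. It is finite, as the choice $D\equiv1$ shows, and hence continuous.

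On $\Lambda$ we have $\overline J_i(z)+zx>V_i(x)$ by (ii). Outside $\Lambda$ we already have $J_i(z)+zx>V_i(x)$, and by convexity this holds uniformly outside a compact neighborhood of $\Lambda$. The infimum is therefore strictly larger than $V_i(x)$.
\end{proof}

\subsection{Small costs}

We now show that kinks do occur, and identify the fees that cause them. In this subsection $N\ge2$, some wage is positive, every move $(i,j)$ with $i\ne0$ is permitted, and retirement is free. With the convention $K_{ii}=C_{ii}=0$, we assume
\begin{equation}\label{eq:tri}
K_{il}\le K_{ij}+K_{jl},\qquad C_{il}\le C_{ij}+C_{jl}\qquad(i,j,l\ge1).
\end{equation}
The \emph{frictionless model} merges $\mathfrak B_1,\dots,\mathfrak B_N$ into one occupation. Its running payoff is $f=\max_{j\ge1}f_j$. Let $q$ be its dual value function, and $z_B<\infty$ its barrier.

\begin{thm}\label{thm:small}
Suppose that $f_k(z_B)>f_j(z_B)$ for some $k\ge1$ and all $j\notin\{0,k\}$. There is $\eta>0$ such that the following holds whenever all costs are at most $\eta$.
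\begin{itemize}
\item[(a)] If $K_{jk}=0$ for all $j\ge1$, then $b_1=\dots=b_N$. The game has a saddle point in $\NI\times\cP_i$ for every initial state $(i,z)$.
\item[(b)] If $K_{jk}>0$, then $V_j$ is not differentiable at $x=K_{jk}$.
\end{itemize}
Consequently, if $u_a'(0+)=\infty$ for all $a$, then $\overline J=J$ if and only if $K_{jk}=0$ for all $j\ge1$.
\end{thm}

\begin{proof}
Take any sequence of cost structures tending to zero. It suffices to show that, eventually along the sequence,
\begin{equation}\label{eq:contact}
J_j(z)=J_k(z)-K_{jk}z-C_{jk}\quad\text{for all $j\ge1$ and all $z$ near $b_k<\infty$}.
\end{equation}
Indeed, if $K_{jk}=0$, then \eqref{eq:contact} gives $b_j=b_k$, and (a) follows from Remark \ref{rem:common}. If $K_{jk}>0$, then $J_j'=-K_{jk}$ on an interval to the right of $b_k$, and (b) follows from Theorem \ref{thm:main}(c). The last assertion then follows from Theorem \ref{thm:gap}.

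\smallskip\noindent{\bf (i) $J_j\to q$ in $C^1_{\rm loc}$ for every $j\ge1$.} The class $\cK$ and the bounds in the proof of Proposition \ref{pro:exist} do not depend on the costs. So every subsequence has a further subsequence along which the $J_j$ converge in $C^1_{\rm loc}$ to elements of $\cK\cap C^{1,1}_{\rm loc}$. By (H1) the limits are one function $q^*\ge J_R$. Passing to the limit in (H2) for each $j$ gives $\cL q^*+f\le0$ a.e.\ on $\{(q^*)'<0\}$.

For (H3), put $P=\max_{j\ge1}J_j$, and let $P(z)>J_R(z)$. Start from a maximizing index and follow moves that are active at $z$. The value $J_j(z)$ does not decrease along the way. So we never reach $0$, and we end at a maximizing $j$ with $z\notin\SR_j$. If the convex function $P$ is twice differentiable at $z$, then $\cL P+f\ge\cL J_j+f_j\ge0$ at $z$, because $P-J_j$ attains its minimum value zero there. This applies at a.e.\ such $z$, and the singular part of $P''$ is nonnegative. Hence $\cL P+f\ge0$ on $\{P>J_R\}$ in the sense of distributions. In the limit, $\cL q^*+f\ge0$ a.e.\ on $\{q^*>J_R\}$.

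Thus $(J_R,q^*)$ is a regular solution for the frictionless model, and $q^*=q$ by uniqueness.

\smallskip\noindent{\bf (ii) $b_k\to z_B$.} Since $J_R'<0$, Lemma \ref{lem:prop}(a) gives $q(z_B)>J_R(z_B)$. So Lemma \ref{lem:prop}(d) applies to $q$. By (i), $\Delta_j$ converges locally uniformly to $\Delta_j^*=\delta q-(\delta-r)zq'-f_j$. As $f=f_k$ near $z_B$, we obtain
\begin{equation}\label{eq:signs}
\Delta_k^*(z_B)=0,\qquad\Delta_j^*(z_B)>0\ \ (j\notin\{0,k\}),\qquad\Delta_k^*<0\ \text{ just to the right of }z_B .
\end{equation}
Since $\Delta_k\ge0$ on $(0,b_k)$, it follows that $\limsup b_k\le z_B$. Since $J_k'\to q'<0$ on $(0,z_B)$, also $\liminf b_k\ge z_B$.

\smallskip\noindent{\bf (iii) Contact near $z_B$.} By \eqref{eq:signs} there are $d,\gamma>0$ such that, eventually, on $O=[z_B-2d,z_B+2d]\subset(0,\infty)$,
\[
J_j>J_R\quad(j\ge1),\qquad\frac{2}{\theta^2z^2}\big(\Delta_j-\Delta_k^+\big)\ge3\gamma\quad(j\notin\{0,k\}).
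\]
For $j\ge1$ put $w_j=J_j-J_k+K_{jk}z+C_{jk}\ge0$, so that $w_k=0$. By Lemma \ref{lem:prop}(c), $w_j''\ge3\gamma$ a.e.\ on $O\setminus\SR_j$ when $j\ne k$. By (i), eventually $w_j<\gamma d^2$ on $O$.

Suppose that some $w_j$ is positive at a point $y$ with $|y-z_B|\le d$. Maximize $w_j(z)-\gamma(z-y)^2$ over $j\ge1$ and $z\in O$. The maximum is positive, so every maximizer $(j,z)$ has $j\ne k$ and $z$ in the interior of $O$. If a move $(j,l)$ is active at $z$, then $l\ne0$, and \eqref{eq:tri} gives $w_l(z)\ge w_j(z)$. Following active moves, we reach a maximizer with $z\notin\SR_j$. But then the maximized function is strictly convex near $z$, a contradiction.

Hence all $w_j$ vanish on $[z_B-d,z_B+d]$. Together with (ii) this proves \eqref{eq:contact}.
\end{proof}

\begin{rem}
In the two-job model \eqref{eq:tri} is automatic, and the frictionless model is that of Jeon and Koo. Let $z_S$ be their job threshold, the root of $f_1=f_2$. The theorem applies with $k=1$ if $z_S<z_B$, and with $k=2$ if $z_S>z_B$.

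For example, let $u=\log$. Then $f_j(z)=\log(\kappa_j/z)-1+\epsilon_jz$ and $z_S=\log(\kappa_2/\kappa_1)/(\epsilon_1-\epsilon_2)$, while $z_B\ge1/\epsilon_1$ by Lemma \ref{lem:prop}(d). So $k=1$ whenever $\log(\kappa_2/\kappa_1)<1-\epsilon_2/\epsilon_1$. For small costs, any positive fee for entering the better-paid job then creates a kink and a duality gap.
\end{rem}

\subsection{The retirement region}

In the model of Jeon and Koo, the agent retires exactly when her wealth reaches a threshold. With fees, a poorer agent may retire while a richer one does not.

\begin{pro}\label{pro:retire}
Consider the two-job model with $u=\log$, $K_{12}=K_{21}=K$ and $C_{12}=C_{21}=0$. For every sufficiently small $K>0$, and then every sufficiently small $\epsilon_2>0$, there are $0<x_1<x_2<x_3$ with the following property. In job $2$, immediate retirement is optimal at the wealth levels $x_1$ and $x_3$, but not at $x_2$.
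\end{pro}

\begin{proof}
By Theorem \ref{thm:main}(b), inequalities between value functions carry over to their duals. Put $w=J_2-J_R\ge0$ and $\gamma=-\log\kappa_2>0$. Here $J_R(z)=-\delta^{-1}\log z+\text{const}$ and $\cL J_R=-f_0$. We will use that a $C^2$ function $v$ with $\cL v\ge0$ has no positive interior maximum.

\smallskip\noindent{\bf (i) A point where $w>0$.} Let $\underline q$ be the dual value function for job $1$ when job $2$ is removed, and let $y$ be its barrier. By Lemma \ref{lem:prop}(a), $\underline q(y)>J_R(y)$. Fix $K<(\underline q(y)-J_R(y))/y$. Then $J_2(y)\ge\underline q(y)-Ky$ gives $w(y)>0$.

\smallskip\noindent{\bf (ii) A zero to the right of $y$.} Let $\overline q$ be the dual value function for one permanent job with wage $\epsilon_1$ and felicity $\log c$. On $[y,\infty)$ we have $J_1,J_2\le\overline q\le\overline q(y)$. So $w=O(\log z)$ at infinity, and there is $p>y$, independent of $\epsilon_2$, such that $J_1-Kz<J_R$ on $[p,\infty)$.

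Suppose that $w>0$ on $[p,\infty)$. This half-line is then disjoint from $\SR_2$, so $\cL w\ge\gamma-\epsilon_2z$ on it. The function
\[
v=w+\frac\gamma\delta-\frac{\epsilon_2z}{r}-L\Big(\frac zp\Big)^{n_2},\qquad L=\overline q(y)-J_R(p)+\frac\gamma\delta,
\]
satisfies $\cL v\ge0$, $v(p)\le0$ and $v(\infty)=-\infty$. Hence $v\le0$. Choose $p'>p$ with $L(p'/p)^{n_2}<\gamma/(2\delta)$. For $\epsilon_2<r\gamma/(2\delta p')$ we get $w(p')<0$, a contradiction. So $w(z_1)=0$ for some $z_1>y$.

\smallskip\noindent{\bf (iii) A zero to the left of $y$.} The frictionless dual value function satisfies $\tilde w:=q-J_R\ge w$. Suppose that $\tilde w>0$ on $(0,y]$. Then $\cL\tilde w\ge\gamma-\epsilon_1z$ there. For a large constant $L'$ and any $\nu>0$, the function
\[
v=\tilde w+\frac\gamma\delta-\frac{\epsilon_1z}{r}-L'z^{n_1}-\nu z^{n_2}
\]
satisfies $\cL v\ge0$, $v(y)\le0$ and $v(0+)=-\infty$. Hence $v\le0$. Letting $\nu\downarrow0$ gives $\tilde w<0$ near zero, a contradiction. So $w(z_3)=0$ for some $z_3<y$.

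\smallskip
Put $x_l=-J_2'(z_l)=-J_R'(z_l)>0$ for $l=1,3$, and $x_2=-J_2'(y)$. Then $x_1\le x_2\le x_3$. By Theorem \ref{thm:main}, $V_2=V_0$ at $x_1$ and $x_3$, whereas
\[
V_2(x_2)=J_2(y)+yx_2>J_R(y)+yx_2\ge V_0(x_2).
\]
In particular the three points are distinct.
\end{proof}

\section{Conclusion}\label{sec:conc}

Duality and the existence of optimal strategies extend from two freely interchangeable jobs to any finite network with switching costs. The saddle point of Jeon and Koo is replaced by an equilibrium in which the reflecting barrier depends on the occupation, and Theorems \ref{thm:gap} and \ref{thm:small} show that this change is necessary. Our solution is a limit of explicit iterations rather than a closed formula. We have kept the infinite horizon and constant coefficients, and the corresponding game with a mandatory retirement date is not treated here.

\section*{References}
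{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bovo, A. and De Angelis, T. (2024). On the saddle point of a zero-sum stopper vs.\ singular-controller game. arXiv:2401.17719.

Bovo, A., De Angelis, T., and Issoglio, E. (2022). Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games. arXiv:2203.06247.

Boyarchenko, S. and Levendorski\u{\i}, S. (2007). \emph{Irreversible Decisions under Uncertainty}. Springer.

Caffarelli, L. (1998). The obstacle problem revisited. \emph{J. Fourier Anal. Appl.}, 4:383--402.

Dupuis, P. and Wang, H. (2002). Optimal stopping with random intervention times. \emph{Adv. Appl. Probab.}, 34:141--157.

Dybvig, P. and Liu, H. (2010). Lifetime consumption and investment: retirement and constrained borrowing. \emph{J. Econom. Theory}, 145:885--907.

El Karoui, N. and Jeanblanc-Picqu\'e, M. (1998). Optimization of consumption with labor income. \emph{Finance Stoch.}, 2:409--440.

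Elliott, R. and Kalton, N. (1972). The existence of value in differential games. \emph{Mem. Amer. Math. Soc.}, 126.

Farhi, E. and Panageas, S. (2007). Saving and investing for early retirement: a theoretical analysis. \emph{J. Financial Econom.}, 83:87--121.

Ha, G. and Jeon, J. (2026a). Consumption and investment with multiple job-switching opportunities. arXiv:2611.00900.

Ha, G. and Jeon, J. (2026b). Finite-horizon optimal consumption and investment with costly income adjustment. arXiv:2611.03076.

Ha, G., Jeon, J., and Ok, J. (2026a). Finite-horizon optimal consumption and investment with time-varying job-switching costs. arXiv:2603.08050.

Ha, G., Jeon, J., and Ok, J. (2026b). Finite-horizon portfolio choice, labor supply, and early retirement under borrowing constraints. arXiv:2606.21382.

He, H. and Pag\`es, H. (1993). Labor income, borrowing constraints, and equilibrium asset prices. \emph{Econom. Theory}, 3:663--696.

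Hern\'andez-Hern\'andez, D., Simon, R., and Zervos, M. (2015). A zero-sum game between a singular stochastic controller and a discretionary stopper. \emph{Ann. Appl. Probab.}, 25:46--80.

Jeon, J., Kim, T., and Yang, Z. (2026). The finite-horizon retirement problem with borrowing constraint: a zero-sum stopper versus singular-controller game. \emph{Math. Oper. Res.}, doi:10.1287/moor.2025.0873.

Jeon, J. and Koo, H. K. (2021). A problem of optimal switching and singular control with discretionary stopping in portfolio selection. arXiv:2107.11735.

Lee, H., Shim, G., and Shin, Y. (2019). Borrowing constraints, effective flexibility in labor supply, and portfolio selection. \emph{Math. Financ. Econ.}, 13:173--208.

Ly Vath, V., Pham, H., and Villeneuve, S. (2008). A mixed singular/switching control problem for a dividend policy with reversible technology investment. \emph{Ann. Appl. Probab.}, 18:1164--1200.

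Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.

Yang, Z. and Jeon, J. (2023). A problem of finite-horizon optimal switching and stochastic control for utility maximization. arXiv:2309.12588.

}

\appendix

\section{Properties of $\Xi_\lambda$ and $\Pi_\lambda$}\label{app:op}

For $\lambda\ge0$, let $m_2<0$ and $m_1>1$ be the roots of $\frac{\theta^2}{2}m(m-1)+(\delta-r)m-\delta-\lambda=0$. Let $\cG_\lambda$ be the set of convex functions $F$ on $(0,\infty)$ that are $O(z)$ at infinity and satisfy $\int_0^1z^{-m_2-1}|F(z)|dz<\infty$. Since $\tilde u_a(z)=\tilde u_a(1)+\int_z^1I_a$, Assumption \ref{as:int} and Fubini's theorem give $\tilde u_a\in\cG_0$. For $F\in\cG_\lambda$ put
\[
G(z)=\int_0^1s^{-m_2-1}F(sz)\,ds,\qquad\Xi_\lambda F(z)=\frac2{\theta^2}\int_1^\infty s^{-m_1-1}G(sz)\,ds .
\]
If $F$ is strictly decreasing on some interval $(0,z_0)$, also put
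\[
\check G(z)=\inf_{0<y\le z}G(y),\qquad\Pi_\lambda F(z)=\frac2{\theta^2}\int_1^\infty s^{-m_1-1}\check G(sz)\,ds .
\]

\begin{lem}\label{lem:op}\
\begin{itemize}
\item[(a)] $\Xi_\lambda F$ is convex. It is the only $C^2$ solution of $(\cL-\lambda)w+F=0$ that is $o(z^{m_2})$ at zero and $O(z)$ at infinity. If $F_1-F_2$ is nonnegative, or nonincreasing, then so is $\Xi_\lambda F_1-\Xi_\lambda F_2$. If $F'(0+)=-\infty$, then $(\Xi_\lambda F)'(0+)=-\infty$. For $F\in\cG_0$ and $\lambda>0$,
\[
\Xi_\lambda(F+\lambda\Xi_0F)=\Xi_0F .
\]
\item[(b)] $w=\Pi_\lambda F$ is convex, nonincreasing and $C^2$, and $\{w'<0\}=(0,\beta)$ for some $\beta\in[z_0,\infty]$. We have $(\cL-\lambda)w+F\ge0$, with equality for $z\le\beta$. The difference $\Xi_\lambda F-w$ is nonnegative and nondecreasing, and it vanishes if $F$ is nonincreasing.
\item[(c)] $\Pi_\lambda$ preserves order. If $F_n\uparrow F$, where all these functions lie in $\cG_\lambda$ and are strictly decreasing on $(0,z_0)$, then $\Pi_\lambda F_n\uparrow\Pi_\lambda F$.
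\end{itemize}
\end{lem}

\begin{proof}
Write $\partial=z\,d/dz$, so that $\cL-\lambda=\frac{\theta^2}{2}(\partial-m_2)(\partial-m_1)$.

{\bf (a)} We have $G(z)=z^{m_2}\int_0^z\eta^{-m_2-1}F(\eta)d\eta$. Thus $G$ is $C^1$, is $o(z^{m_2})$ at zero and $O(z)$ at infinity, and satisfies $(\partial-m_2)G=F$. Similarly $(\partial-m_1)\Xi_\lambda F=-2G/\theta^2$, which gives the equation.

For every $\nu>0$ there is a constant $L_\nu$ with $|G|\le\nu z^{m_2}+L_\nu(1+z)$. Hence $\Xi_\lambda F$ has the stated growth. No nonzero combination of $z^{m_1}$ and $z^{m_2}$ has this growth, which proves uniqueness.

Convexity and the two comparison properties follow from the defining integrals. So does the claim about the slope at zero, by monotone convergence. For $\lambda>0$ we have $m_2<n_2$, so $F+\lambda\Xi_0F\in\cG_\lambda$. The last identity then follows from uniqueness.

{\bf (b)} The function $G$ is convex, and $G'<0$ on $(0,z_0)$. Let $\beta=\inf\{z:G'(z)\ge0\}$. Then $\check G(z)=G(z\wedge\beta)$ is convex and $C^1$, with $\check G'=\min\{G',0\}$. The difference $G-\check G$ is nonnegative and nondecreasing. It vanishes for $z\le\beta$, and it vanishes everywhere if $F$ is nonincreasing. All claims now follow from the definition of $w$ and the identity
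\[
(\cL-\lambda)w+F=(\partial-m_2)(G-\check G).
\]

{\bf (c)} Each of the three operations defining $\Pi_\lambda$ preserves order. If $F_n\uparrow F$, then $G_n\uparrow G$, locally uniformly by Dini's theorem. Since $\check G_n(z)$ is the minimum of $G_n$ over $[z\wedge z_0,z]$, we get $\check G_n\uparrow\check G$. Monotone convergence completes the proof.
\end{proof}

\section{Integrability under barrier rules}

\begin{lem}\label{lem:int}
Let $D^\alpha$ be any barrier rule \eqref{eq:barrier}, let $\alpha$ be any plan, not necessarily satisfying \eqref{eq:finite}, and put $Z=YD^\alpha$.
\begin{itemize}
\item[(a)] $\E\int_0^\infty e^{-\delta t}\big(1+Z_t+\psi(Z_t)\big)dt<\infty$. Hence $\E\int_0^\infty e^{-\delta t}\max_j|f_j(Z_t)|dt<\infty$.
\item[(b)] Let $\phi$ be continuous on $(0,\infty)$, with $\phi=o(z^{n_2})$ at zero and $\phi=o(z^{n_1})$ at infinity. Then $\E[e^{-\delta\rho_m}|\phi(Z_{\rho_m})|]\to0$ for any bounded stopping times $\rho_m\uparrow\infty$.
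\end{itemize}
\end{lem}

\begin{proof}
Let $b_*=\min\{1,b_1,\dots,b_N\}$. Suppose that $\Phi\ge0$ is $C^2$, is nondecreasing on $[b_*,\infty)$ and satisfies $\cL\Phi\le0$. The controller moves $Z$ only downward and only within $[b_*,\infty)$, so these moves cannot increase $\Phi(Z)$. It\^o's formula, localization and Fatou's lemma give
\begin{equation}\label{eq:lyap}
\E\Big[e^{-\delta\rho}\Phi(Z_\rho)+\int_0^\rho e^{-\delta t}|\cL\Phi(Z_t)|dt\Big]\le\Phi(z)
\end{equation}
for every bounded stopping time $\rho$. For large $L$, the convex functions
\[
\Phi_1=\Xi_0\psi+L(1+z),\qquad\Phi_2=z^{n_2}+Lz^{n_1}
\]
have the required properties, with $\cL\Phi_1=-\psi-L(\delta+rz)$ and $\cL\Phi_2=0$.

Part (a) follows from \eqref{eq:lyap} for $\Phi_1$. For (b), given $\nu>0$, choose $L_\nu$ with $|\phi|\le\nu\Phi_2+L_\nu$. By \eqref{eq:lyap}, the expectation is at most $\nu\Phi_2(z)+L_\nu\E[e^{-\delta\rho_m}]$. Let $m\to\infty$ and then $\nu\downarrow0$.
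\end{proof}

\end{document}
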